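\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\var}{Var}

\title{\bf Minimax Model Averaging with an Unknown Minority of Collaborators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner receives fitted regression models from $L$ other learners, of whom an unknown set of $m$ are qualified. Each qualified model is independent of all other models and has squared bias at most $h^2$, total variance at most $v$, and variance at most $\lambda$ in any one direction. The remaining models are arbitrary. An oracle that averages the qualified models has risk at most $h^2+v/m$. We propose Extend-Filter-Prune (EFP), a polynomial-time method that uses only the inner products between models. Given $m$ and a qualified model of the learner's own, it has risk of order $h^2+(v+\lambda L)/m$, with no separation or cluster assumption. When $L\ge 2m$, the better of EFP and learning alone is minimax rate optimal under these moment conditions, among methods that see only fitted models. For a bounded regression function, sub-Gaussian noise and a known covariate distribution, $m$ need not be known. In that setting, $D$-term series fits from $n$ observations each yield a variance term of order $(D+L)/(nm)$, so each candidate collaborator costs no more than a constant number of extra parameters.
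\end{abstract}

\noindent{\it Keywords:} Collaborative learning; List-decodable estimation; Meta clustering; Minimax rate; Regression.

\section{Introduction}

Learners who cannot share their data can often share their fitted models. If several of them estimate the same regression function, averaging their models divides the variance by their number. The difficulty is that a learner rarely knows who these partners are. Most of the models on offer may come from unrelated populations, unsuitable methods, or corrupted servers.

Ye, Ghanadan and Ding (2020) formulated this difficulty as \emph{meta clustering}. Their Select-Exchange-Cluster method compares fitted models in pairs and clusters the learners, after which models can be averaged within clusters. Their guarantee concerns a fixed number of learners with fixed regression functions, as every local sample size tends to infinity. Their experiments suggest something stronger. In one of them, a learner who trusts only its own data performs as well as an oracle, even when most other learners have been attacked. This paper asks when that is possible in finite samples: \emph{how much accuracy must a learner lose by not knowing whom to collaborate with?}

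Pairwise comparisons have limited resolution. Two models fitted with $D$ parameters from $n$ observations can be told apart only if their means are at squared distance of order $\sqrt D/n$ or more. The average of $m$ qualified models has variance of order $D/(nm)$. Once $m\gg\sqrt D$, a large group of learners can pass the pairwise tests and still spoil the average. We therefore make no decision about individual learners. Instead, we construct a short list of linear combinations of the exchanged models, one of which is nearly as accurate as the oracle average.

The paper makes three contributions. First, we give a polynomial-time method named Extend-Filter-Prune (EFP). Suppose that the learner's own model and $m$ of the $L$ others are independent of the rest and of each other, with squared bias at most $h^2$, total variance at most $v$, and directional variance at most $\lambda$. Given $m$, EFP has risk of order
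\begin{equation}\label{eq:rate}
h^2+\frac vm+\frac{\lambda L}{m}.
\end{equation}
The first two terms are the oracle's bound. The third is of no larger order as long as $L$ is at most the effective dimension $v/\lambda$, however small the fraction $m/L$ is. For large $m$, the constant in front of $v/m$ can be brought arbitrarily close to one.

Second, we show that \eqref{eq:rate}, capped at the bound $h^2+v$ for learning alone, is the minimax rate under these conditions for methods based on fitted models, whenever $L\ge2m$. For Gaussian fits in a specified range of parameters, we also give low-degree evidence that efficient methods cannot avoid the third term.

Third, for bounded regression functions with sub-Gaussian noise, we remove the need to know $m$ and obtain an oracle inequality over all sets of collaborators. With suitably undersmoothed series fits, it gives the pooled-sample minimax rate for Sobolev classes when $L$ is at most of the order of the number of fitted coefficients.

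\subsection{Related work}

We compare guarantees on the example of unbiased isotropic Gaussian fits, for which $\lambda=1/n$ and $v=D/n$. Here \eqref{eq:rate} equals $(D+L)/(nm)$.

\textit{Multi-task averaging.} Blanchard, Fermanian and Marienwald (2024) estimate a target mean in a Hilbert space by a convex combination of many local means, with weights found by testing or by minimizing a risk bound. Fermanian, Le Bars and Bellet (2026) apply this approach to personalized federated learning. In the example, the tests resolve squared distances of order $\sqrt D\log(L)/n$, and this amount enters the risk bound. Chakraborty and Maity (2026) study the cost of adapting to unknown source biases, with positive results under clustering or separation. Robust multi-task methods (Duan and Wang, 2023) treat the outlying tasks as a minority.

\textit{List-decodable estimation.} When most vectors are inliers, the sampling error and the contamination error of mean estimation are known to add (Lugosi and Mendelson, 2021). For a minority of inliers, Charikar, Steinhardt and Valiant (2017) proposed returning a list and choosing from it with trusted data. The algorithms of Cherapanamjeri, Mohanty and Yau (2020) and Diakonikolas et al.\ (2021) are the closest to ours. Their squared error bound is of order $L/m$ times the largest eigenvalue of the \emph{empirical} second moment of the inlier errors. That matrix has rank at most $m$, and in the example its largest eigenvalue is of order $\lambda+v/m$. These guarantees thus multiply the oracle variance by $L/m$. They allow outliers that depend on the inliers, which we do not.

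To our knowledge, the additive bound \eqref{eq:rate} is new. At $L=D$ and $m=D^{3/4}$, both kinds of earlier bound are at least of order $D^{1/2}/n$, whereas ours is the oracle order $D^{1/4}/n$.

\textit{Regression from batches.} Jain et al.\ (2023) and Diakonikolas et al.\ (2025) list-decode linear regression from small datasets. They use the raw data, and their theorems ask for a number of datasets at least proportional to the dimension. Averaging undersmoothed fits from known collaborators is the divide-and-conquer method analyzed by Zhang, Duchi and Wainwright (2015).

\textit{Borrowed tools.} Our filter uses the barrier potential of Batson, Spielman and Srivastava (2012), in the mirror descent form of Allen-Zhu, Liao and Orecchia (2015). Srivastava and Vershynin (2013) applied that potential to random vectors. Capping eigenvalues goes back to Warmuth and Kuzmin (2008) and appears in the two list-decoding algorithms above. Dividing a vector by its own quadratic score is the device of Tyler (1987), and our pruning rule is the density net of Chan, Dinitz and Gupta (2006). The hard instances in Section~\ref{sec:opt} adapt those of Diakonikolas, Kane and Stewart (2018).

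\medskip
Section~\ref{sec:problem} states the problem, and Section~\ref{sec:method} presents the method and its guarantee. Section~\ref{sec:opt} gives the lower bounds, and Section~\ref{sec:reg} treats regression. All proofs are in the Appendix.

\section{Problem}\label{sec:problem}

Learner $0$ holds a dataset $\mathcal D_0$ and wants to estimate its regression function $f$ in the norm $\|\cdot\|$ of $\HH=L_2(P_X)$. Each learner $j=1,\dots,L$ sends one fitted model $Z_j\in\HH$. The fitting methods may differ and need not be disclosed. We assume that $\mathcal D_0$ is independent of $(Z_1,\dots,Z_L)$, and we write $Z_0$ for the model fitted to $\mathcal D_0$. We also assume that inner products between models can be computed, which requires $P_X$ but no responses. Sections~\ref{sec:method} and~\ref{sec:opt} use only that $\HH$ is a real separable Hilbert space.

A nonrandom set $\cS\subseteq\{1,\dots,L\}$ is \emph{$(h,v,\lambda)$-qualified for $f$} if every $j\in\cS$ satisfies the following two conditions.
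\begin{enumerate}
\item[(A1)] $Z_j$ is independent of the collection $(Z_i:1\le i\le L,\ i\ne j)$.
\item[(A2)] $\|\E Z_j-f\|\le h$, \ $\E\|Z_j-\E Z_j\|^2\le v$, \ and $\var\ip{Z_j}{u}\le\lambda$ for all unit $u\in\HH$.
\end{enumerate}
We may take $\lambda\le v$. The number $h$ covers both the bias of a method and the difference between two learners' regression functions, so exact clusters need not exist. Nothing further is assumed outside $\cS$. Those learners may collude, know $f$, and send any functions they like.

If $|\cS|=m$, the oracle average $m^{-1}\sum_{j\in\cS}Z_j$ has risk at most $h^2+v/m$. Our goal is to approach this bound without knowing $\cS$, $h$, $v$ or $\lambda$.

\section{Method}\label{sec:method}

The span of a group of models contains the average of its qualified members. A qualified model from outside the group has variance at most $\lambda$ per dimension within that span. The method uses these two facts to replace total variance by directional variance, and then reduces the dimension while losing little of $f$.

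For a given $m$, put $\kappa=\lceil 2L/m\rceil$ and $k=192\kappa$. Write $P_V$ for the orthogonal projection onto a subspace $V$. One round of \textbf{E}xtend-\textbf{F}ilter-\textbf{P}rune updates a list $\G$ of at most $2\kappa$ functions, using three fresh groups of $N$ learners each.

\medskip\noindent\textbf{Step 1 [Extend]}: Let $V=\spn\G$. Let $E$ be the span of the residuals $Z_j-P_VZ_j$ over the first group. Then $E\perp V$ and $d:=\dim E\le N$.

\medskip\noindent\textbf{Step 2 [Filter]}: If $d\le k$, set $W=E$. Otherwise, let $y_1,\dots,y_N$ be the projections onto $E$ of the models in the second group. Start from the operator $R_1=\sqrt d\,I$ on $E$, and compute for $j=1,\dots,N$
\begin{align}
s_j&=\ip{y_j}{(R_j^{-2}+N^{-1/2}R_j^{-1})y_j}, & z_j&=y_j/\sqrt{s_j},\label{eq:score}\\
\tilde R_j&=R_j-\frac{z_jz_j^{\top}}{2\sqrt N}, & R_{j+1}&=\max\{\tilde R_j+a_jI,\sqrt k\}.\label{eq:update}
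\end{align}
Here $z_j=0$ if $y_j=0$, the maximum acts on each eigenvalue, and the real number $a_j$ is chosen so that $\tr R_{j+1}^{-2}=1$. Let $W$ be the span of the $k$ leading eigenvectors of $\sum_jz_jz_j^\top$.

\medskip\noindent\textbf{Step 3 [Prune]}: Project the models in the third group onto $V\oplus W$. The new list is obtained by \emph{pruning} these points at level $q=\lceil N/(2\kappa)\rceil$, which means the following. Attach to each point the indices of its $q$ nearest points, itself included, and call the distance to the farthest of them its radius. Visit the points in order of increasing radius. Keep a point if its index set is disjoint from those of all points kept so far.

\medskip
At most $N/q\le2\kappa$ points are kept. Algorithm~\ref{alg} runs these rounds on groups of doubling size.

\begin{algorithm}[ht]
\small
\textbf{Input}: Models $Z_1,\dots,Z_L$ and an integer $1\le m\le L$.\quad\textbf{Output}: A list $\G$.
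\begin{enumerate}
\item Prune $Z_1,\dots,Z_L$ at level $\lceil m/2\rceil$ to obtain $\G_{\rm safe}$. If $m<256$, return $\G_{\rm safe}$.
\item Put $T=\lceil\log_4m\rceil$ and $N_t=\lfloor2^{t-T}L/8\rfloor$. From a uniformly random ordering of the learners, form disjoint groups: one of size $N_0$, and three of size $N_t$ for each $t=1,\dots,T$.
\item Prune the models in the initial group at level $\lceil N_0/(2\kappa)\rceil$ to obtain $\G_0$.
\item For $t=1,\dots,T$, apply Extend, Filter and Prune to $\G_{t-1}$ with $N=N_t$ to obtain $\G_t$.
\item Return $\G=\G_T\cup\G_{\rm safe}$.
\end{enumerate}
\caption{The EFP algorithm}\label{alg}
\end{algorithm}

\begin{rem}[Role of the filter]
The score $s_j$ is large in directions where earlier vectors have accumulated. Dividing by it keeps the $k$-th eigenvalue of $\sum_jz_jz_j^\top$ at most $6N$, whatever the input. Since $R_j$ is fixed before $y_j$ is read, the score of a qualified model is governed by its population variance $\lambda$. The empirical second moment of the qualified errors, which can be much larger, never has to be bounded.
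\end{rem}

\begin{rem}[Computation and data access]
Each learner sends its model once. All steps take place in the span of the models and can be carried out from their Gram matrix. The work consists of $O(L)$ projections and eigendecompositions of order at most $L$, at most $L$ monotone scalar equations, and sorting. We count these as polynomial-time operations on real numbers.
\end{rem}

Our main result follows. Throughout, $C$ and $c$ denote positive absolute constants.

\begin{thm}\label{thm:main}
EFP returns a list $\G$ of at most $8L/m$ functions. If some set of $m$ learners is $(h,v,\lambda)$-qualified for $f$, then
\begin{equation}\label{eq:main}
\E\min_{g\in\G}\|g-f\|^2\le C\Big(h^2+\frac{v+\lambda L}{m}\Big).
\end{equation}
If $Z_0$ also satisfies (A2), then its projection $\hat f$ onto $\spn\G$ satisfies $\E\|\hat f-f\|^2\le C\{h^2+(v+\lambda L)/m\}$.
\end{thm}

One more projection makes the leading variance term sharp.

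\begin{cor}\label{cor:sharp}
For every $\epsilon>0$ there are constants $m_\epsilon,C_\epsilon$ and a polynomial-time variant of EFP such that, for $m\ge m_\epsilon$ and under the same conditions, both risk bounds in Theorem~\ref{thm:main} hold with right-hand side
\[
(1+\epsilon)\frac vm+C_\epsilon\Big(h^2+\frac{\lambda L}{m}\Big).
\]
\end{cor}

In particular, suppose that the qualified fits are unbiased with variance $v$, that $m\to\infty$, and that $L=o(v/\lambda)$. Letting $\epsilon\to0$ slowly, the learner attains at most $1+o(1)$ times the oracle risk.

\begin{rem}[Recovering clusters]
Suppose that distinct regression functions are at distance at least $\Delta$, and that two learners obtain estimates with risk at most $r$. Declare them collaborators when the estimates are closer than $\Delta/2$. By Markov's inequality, this decision is wrong with probability at most $32r/\Delta^2$. With $r$ from Theorem~\ref{thm:main}, the decision can be reliable at separations that the two datasets alone cannot detect.
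\end{rem}

\section{Optimality}\label{sec:opt}

Consider all functions $f$ and laws of $(Z_0,\dots,Z_L)$ such that some $m$ learners are $(h,v,\lambda)$-qualified for $f$, while $Z_0$ satisfies (A2) and is independent of the other models. Let $\mathcal R^*$ be the minimax value of $\E\|\hat f-f\|^2$ over this family, among all estimators based on $Z_0,\dots,Z_L$. No limit is placed on computation.

\begin{thm}\label{thm:lower}
If $\HH$ is infinite-dimensional, $0<\lambda\le v$ and $L\ge2m$, then
\[
c\Big(h^2+\min\Big\{v,\frac{v+\lambda L}{m}\Big\}\Big)\le\mathcal R^*\le
C\Big(h^2+\min\Big\{v,\frac{v+\lambda L}{m}\Big\}\Big).
\]
\end{thm}

The instance that forces the term $\lambda L/m$ has heavy tails. Theorem~\ref{thm:lower} therefore does not exclude a smaller term for Gaussian fits, or for a learner who also uses its raw data. The next result addresses the Gaussian location model, in which $Z_0$ is sufficient for that data. We scale so that $\lambda=1$ and $v=D$.

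\begin{prop}\label{prop:ld}
Let $\HH=\mathbb R^D$, $L\ge8m$ and $\rho=L/(8m)$. Let $Q$ be the law under which $Z_0,\dots,Z_L$ are independent $\mathcal N(0,I)$ vectors. There is a mixture $P$ of product laws with the following properties.
\begin{enumerate}
\item[(i)] Outside components of total weight at most $e^{-m/4}$, the model $Z_0$ and at least $m$ others have law $\mathcal N(f,I)$ for some $f$ with $\|f\|^2=\rho$.
\item[(ii)] If $\rho^2\ell\le D/4$, then every polynomial $g$ of degree at most $\ell$ in $(Z_0,\dots,Z_L)$ satisfies
\[
(\E_Pg)^2\le\exp\big(\rho\sqrt{\ell/D}+8L\rho^2\ell^2/D^2\big)\,\E_Qg^2 .
\]
\end{enumerate}
\end{prop}

The term $\lambda L/m$ matters when $L\ge D$. If in addition $\ell^2L^3=o(m^2D^2)$, then $m\to\infty$ and the exponential factor in (ii) tends to one. An estimator with worst-case risk $o(L/m)$ would distinguish $P$ from $Q$ through its norm, whereas polynomials of degree $\ell$ cannot separate them in the sense of (ii). For $\ell$ well above $\log(LD)$, this is standard evidence of computational hardness (Kunisky, Wein and Bandeira, 2019). It is not a proof against all polynomial-time algorithms.

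\section{Application to Nonparametric Regression}\label{sec:reg}

Let $\mathcal D_0$ consist of $n$ independent observations of $Y=f(X)+\varepsilon$ with $X\sim P_X$. Assume that $|f|\le B$ and $\E(e^{t\varepsilon}\mid X)\le e^{\sigma^2t^2/2}$ for all real $t$, where $B$ and $\sigma$ are known. The learner can then use its data to choose among lists, and it needs neither $m$ nor a good method of its own.

For $r=0,\dots,\lceil\log_2L\rceil$, run EFP with $m_r=\lceil L/2^r\rceil$. Truncate all resulting functions to $[-B,B]$, and give each member $g$ of the $r$-th list a prior probability $\pi(g)$ proportional to $4^{-r}$. With $\eta=1/(16B^2+2\sigma^2)$, set
\begin{equation}\label{eq:agg}
\pi_i(g)\propto\pi(g)\exp\Big\{-\eta\sum_{l<i}(Y_l-g(X_l))^2\Big\},\qquad
\tilde f=\frac1n\sum_{i=1}^n\sum_g\pi_i(g)\,g .
\end{equation}
This is the usual progressive mixture rule (see Juditsky, Rigollet and Tsybakov, 2008).

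\begin{thm}\label{thm:reg}
Under the assumptions of this section, for every nonempty set $\cS$ and all $h,v,\lambda$ such that $\cS$ is $(h,v,\lambda)$-qualified for $f$,
\[
\E\|\tilde f-f\|^2\le C\Big\{h^2+\frac{v+\lambda L}{|\cS|}+\frac{B^2+\sigma^2}{n}\log\frac{8L}{|\cS|}\Big\}.
\]
\end{thm}

For a concrete case, let $\phi_1,\phi_2,\dots$ be orthonormal in $L_2(P_X)$, and let $f_D$ be the projection of $f$ onto the first $D$ of them. The \emph{series fit} of a dataset is $\sum_{a\le D}\hat\beta_a\phi_a$, where $\hat\beta_a$ is the sample mean of $Y\phi_a(X)$.

\begin{cor}\label{cor:series}
Suppose that $m$ of the $L$ learners satisfy (A1) and send series fits, each from at least $n$ independent observations with the same $f$, $P_X$ and noise bound $\sigma$ as learner $0$. Then
\[
\E\|\tilde f-f\|^2\le C\Big\{\|f-f_D\|^2+(B^2+\sigma^2)\frac{D+L}{nm}\Big\}.
\]
\end{cor}

For example, let $P_X$ be uniform on $[0,1]^p$, use the trigonometric basis, and let the bounded function $f$ lie in a periodic Sobolev ball of smoothness $s$. Then $\|f-f_D\|^2=O(D^{-2s/p})$. The choice $D\asymp(nm)^{p/(2s+p)}$, which depends on $m$ and $s$, gives risk of order
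\[
(nm)^{-2s/(2s+p)}+\frac{L}{nm}.
\]
The first term is the classical minimax rate for the pooled raw data of the qualified learners. It is attained whenever $L=O\big((nm)^{p/(2s+p)}\big)$, after one exchange of models and without knowing which learners are qualified.

\section{Conclusion}

Under second-moment conditions on independent fitted models, not knowing a minority of collaborators adds a term of order $\lambda L/m$ to the oracle's risk bound, until learning alone becomes preferable. EFP attains this minimax rate in polynomial time. Three limitations remain. Averaging does not remove bias, so the learners must undersmooth to reach pooled rates. Condition (A1) excludes an attacker who builds its model from the qualified ones, so models should be submitted before any is revealed. Finally, our constants are large, and we have not studied numerical performance.

\appendix
\section{Technical proofs}

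\subsection{Notation}

For operators, $\ip AB=\tr(AB)$, $\|A\|$ is the operator norm, and $\preceq$ is the positive semidefinite order. Ties in the algorithm are broken by a fixed rule. We take $|\cS|=m$, and write $\theta_j=\E Z_j$ for $j\in\cS$. Diagonalizing a fixed finite-rank operator $M\succeq0$ and using (A2) gives, for $j\in\cS$ and $x\in\HH$,
\begin{equation}\label{eq:quad}
\E\ip{Z_j-x}{M(Z_j-x)}\le\ip{\theta_j-x}{M(\theta_j-x)}+\lambda\tr M .
\end{equation}
By (A1), the same bound holds conditionally when $M$ is computed from the other models.

Call a group of size $N$ \emph{balanced} if it contains at least $N/\kappa$ members of $\cS$. This property depends only on the random ordering. In the analysis of the three steps, we fix an ordering for which all groups are balanced. In each step, $\cT$ denotes the qualified members of the current group, and expectations are conditional on the models in all earlier groups.

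\subsection{Proof of Theorem~\ref{thm:main}}

We bound the error contributed by each step and then combine the bounds.

\subsubsection{Step 1}

\begin{lemma}\label{lem:extend}
$\E\dist(f,V\oplus E)^2\le h^2+\kappa v/N$.
\end{lemma}

\begin{proof}
The space $V\oplus E$ contains every model in the first group, and hence the average over $\cT$. This average has squared bias at most $h^2$ and variance at most $v/|\cT|\le\kappa v/N$.
\end{proof}

\subsubsection{Step 2}

The first lemma for this step is deterministic.

\begin{lemma}\label{lem:barrier}
Let $k<d\le N$. For any $y_1,\dots,y_N\in E$, the recursion \eqref{eq:score}--\eqref{eq:update} is well defined, $R_j\succeq\sqrt k\,I$, and $\tr R_j^{-2}=1$. Moreover, $\sum_{j=1}^N\ip u{z_j}^2\le6N$ for every unit vector $u\in E$ orthogonal to $W$.
\end{lemma}

\begin{proof}
The two properties of $R_j$ hold for $j=1$. As $a$ ranges over $\mathbb R$, the trace of $\max\{\tilde R_j+aI,\sqrt k\}^{-2}$ decreases continuously from $d/k>1$ toward $0$. So $a_j$ exists, and the properties hold for $j+1$.

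Fix any operator $U$ on $E$ with $0\preceq U\preceq I/k$ and $\tr U=1$. For $R\succ0$, define
\[
\Psi(R)=\ip RU+\tr R^{-1}\ge0 .
\]
Then $\Psi(R_1)=2\sqrt d\le2\sqrt N$. Put $\tau=1/(2\sqrt N)$. By \eqref{eq:score},
\[
z_j^\top R_j^{-2}z_j\le1,\qquad \tau z_j^\top R_j^{-1}z_j\le1/2 .
\]
Hence $\tilde R_j\succ0$, and the Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
\Psi(\tilde R_j)-\Psi(R_j)=-\tau z_j^\top Uz_j+\frac{\tau z_j^\top R_j^{-2}z_j}{1-\tau z_j^\top R_j^{-1}z_j}\le-\tau z_j^\top Uz_j+2\tau .
\end{equation}

Next, $R_{j+1}-\tilde R_j=a_jI+\Gamma$, where $\Gamma\succeq0$ is supported on the eigenspace on which $R_{j+1}$ equals $\sqrt k$. The operators $R_{j+1}$ and $\tilde R_j$ commute. Applying $1/\tilde r\ge1/r+(r-\tilde r)/r^2$ to their eigenvalues yields
\begin{equation}\label{eq:proj}
\Psi(\tilde R_j)-\Psi(R_{j+1})\ge\ip{R_{j+1}^{-2}-U}{a_jI+\Gamma}=\ip{I/k-U}{\Gamma}\ge0,
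\end{equation}
where the equality uses $\tr R_{j+1}^{-2}=\tr U$.

Summing \eqref{eq:sm} and \eqref{eq:proj} over $j$ gives $\sum_jz_j^\top Uz_j\le\Psi(R_1)/\tau+2N\le6N$. Now take $U=P_W/k$. The average of the $k$ largest eigenvalues of $\sum_jz_jz_j^\top$ is at most $6N$, and so is each remaining eigenvalue.
\end{proof}

\begin{lemma}\label{lem:filter}
With $x=P_Ef$, we have $\E\dist(x,W)^2\le\|x\|^2/4+3h^2+26\kappa\lambda$.
\end{lemma}

\begin{proof}
If $d\le k$, the left side is zero. Otherwise, put $M_j=R_j^{-2}+N^{-1/2}R_j^{-1}$. Lemma~\ref{lem:barrier} and the Cauchy--Schwarz inequality give
\[
\|M_j\|\le\frac1k+\frac1{\sqrt{Nk}}\le\frac2k,\qquad \tr M_j\le1+\sqrt{d/N}\le2 .
\]
The operator $M_j$ depends only on models read before $y_j$. For $j\in\cT$, the mean of $y_j$ is within $h$ of $x$. Thus \eqref{eq:quad} gives
\begin{equation}\label{eq:es}
\E s_j\le2\lambda+4(\|x\|^2+h^2)/k .
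\end{equation}

Let $\bar y$ be the average of $y_j$ over $\cT$. For every unit $u\in E$ orthogonal to $W$, Cauchy--Schwarz and Lemma~\ref{lem:barrier} give
\[
\ip u{\bar y}^2=\frac1{|\cT|^2}\Big(\sum_{j\in\cT}\sqrt{s_j}\,\ip u{z_j}\Big)^2\le\frac{6N}{|\cT|^2}\sum_{j\in\cT}s_j .
\]
The right side therefore bounds $\dist(\bar y,W)^2$. By \eqref{eq:es} and $N/|\cT|\le\kappa$,
\[
\E\dist(\bar y,W)^2\le12\kappa\lambda+\frac{24\kappa}{k}(\|x\|^2+h^2)=12\kappa\lambda+\frac{\|x\|^2+h^2}{8}.
\]
Also, $\E\|\bar y-x\|^2\le h^2+\lambda d/|\cT|\le h^2+\kappa\lambda$. The lemma follows from $\dist(x,W)^2\le2\dist(\bar y,W)^2+2\|\bar y-x\|^2$.
\end{proof}

\subsubsection{Step 3}

\begin{lemma}\label{lem:prune}
Let $\G'$ be obtained by pruning arbitrary points $w_1,\dots,w_N$ at level $q\ge1$. For every point $x$ and every index set $\cT$ with $\lceil|\cT|/2\rceil\ge q$,
\[
\min_{g\in\G'}\|g-x\|^2\le\frac{50}{|\cT|}\sum_{j\in\cT}\|w_j-x\|^2 .
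\]
\end{lemma}

\begin{proof}
Let $b^2$ be twice the average of $\|w_j-x\|^2$ over $\cT$. By Markov's inequality, at least $q$ of the points lie within $b$ of $x$. Let $w_j$ be one of them. Its radius is at most $2b$. Either it is kept, or its index set meets that of a kept point $w_i$ with no larger radius. In the latter case, $\|w_i-w_j\|\le4b$. So some kept point is within $5b$ of $x$.
\end{proof}

In Step 3, take $x=P_{V\oplus W}f$. Since $\dim(V\oplus W)\le2\kappa+k=194\kappa$, Lemma~\ref{lem:prune} and \eqref{eq:quad} show that the new list $\G'$ satisfies
\begin{equation}\label{eq:prune}
\E\min_{g\in\G'}\|g-P_{V\oplus W}f\|^2\le50(h^2+194\kappa\lambda).
\end{equation}

\subsubsection{Summary}

Since $\kappa\le3L/m$, the output has at most $2\kappa+2L/m\le8L/m$ members. By Lemma~\ref{lem:prune} with $\cT=\cS$,
\begin{equation}\label{eq:safe}
\E\min_{g\in\G_{\rm safe}}\|g-f\|^2\le50(h^2+v).
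\end{equation}
This proves \eqref{eq:main} for $m<256$.

Now let $m\ge256$. The groups use at most $3L/4$ learners. Since $2^T\le2\sqrt m$, we have $2^{-T}L/8\ge1$, and so $N_t\ge2^{t-T}L/16$. The number of qualified learners in a group of size $N_t$ is hypergeometric with mean $N_tm/L\ge\sqrt m/32$. The group is balanced if this number is at least half its mean. The Chernoff bound holds for sampling without replacement (Hoeffding, 1963), so some group is unbalanced with probability at most
\[
(3T+1)e^{-\sqrt m/256}\le C/m .
\]
The list $\G_{\rm safe}$ does not depend on the ordering. By \eqref{eq:safe}, this event contributes at most $C(h^2+v)/m$ to the left side of \eqref{eq:main}.

Fix an ordering with all groups balanced, and let $e_t=\E\min_{g\in\G_t}\|g-f\|^2$. Lemma~\ref{lem:prune} gives $e_0\le50(h^2+v)$. In round $t$, we have $W\subseteq E\perp V$, so every $g\in V\oplus W$ satisfies
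\[
\|g-f\|^2=\dist(f,V\oplus E)^2+\dist(P_Ef,W)^2+\|g-P_{V\oplus W}f\|^2 .
\]
Furthermore, $\|P_Ef\|^2\le\dist(f,V)^2\le\min_{g\in\G_{t-1}}\|g-f\|^2$. Lemmas~\ref{lem:extend} and~\ref{lem:filter} and inequality \eqref{eq:prune} now give
\[
e_t\le\frac{e_{t-1}}4+\frac{\kappa v}{N_t}+54h^2+10^4\kappa\lambda .
\]
Iterating, and using $4^{-T}\le1/m$ and $\sum_t4^{t-T}/N_t\le32/L$, we obtain
\[
e_T\le\frac{50(h^2+v)}m+\frac{32\kappa v}{L}+\frac43\big(54h^2+10^4\kappa\lambda\big).
\]
This proves \eqref{eq:main}.

Finally, $V_*=\spn\G$ is independent of $Z_0$, and $\|\hat f-f\|^2=\dist(f,V_*)^2+\|P_{V_*}(Z_0-f)\|^2$. By \eqref{eq:quad} applied to $Z_0$, the last term has expectation at most $h^2+8\lambda L/m$. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}

Choose $\delta\in(0,1/4]$ with $(1-2\delta)^{-1}\le1+\epsilon/2$. Draw a uniformly random set $\mathcal J$ of $\lceil\delta L\rceil$ learners, and let $V_0$ be the span of the models outside $\mathcal J$. Run EFP on $(P_{V_0}Z_j)_{j\in\mathcal J}$ with $m'=\lceil\delta m/2\rceil$. Add to its output the list $\G_{\rm safe}$ computed from the original models with the original $m$. The resulting list has at most $C_\epsilon L/m$ members.

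Suppose $\delta m\ge2$. The mean of $|\cS\cap\mathcal J|$ lies in $[\delta m,\delta m+1]$. By Hoeffding's inequality, $m'\le|\cS\cap\mathcal J|\le2\delta m$ except with probability $2e^{-\delta^2m/2}$. For such $\mathcal J$, the argument of Lemma~\ref{lem:extend} gives
\[
\E\dist(f,V_0)^2\le h^2+(1+\epsilon/2)v/m .
\]
Conditionally on the models outside $\mathcal J$, the projected models in $\cS\cap\mathcal J$ are $(h,\lambda L,\lambda)$-qualified for $P_{V_0}f$. By Theorem~\ref{thm:main}, the expected squared distance from $P_{V_0}f$ to the output of EFP is at most $C\{h^2+\lambda L/(\delta m)\}$. That output lies in $V_0$, so the two squared errors add.

By \eqref{eq:safe}, the other sets $\mathcal J$ contribute at most $100(h^2+v)e^{-\delta^2m/2}$. This is at most $\epsilon(h^2+v)/(2m)$ for $m\ge m_\epsilon$. Projecting $Z_0$ adds at most $h^2+C_\epsilon\lambda L/m$, as before. \qed

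\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bound is attained by $Z_0$ or by the estimator in Theorem~\ref{thm:main}. For the lower bound, it suffices to bound $\mathcal R^*$ below by a constant times each of $h^2$, $v/m$ and $\min\{v,\lambda L/m\}$. Put $D=\lfloor v/\lambda\rfloor\ge v/(2\lambda)$, and identify a subspace of $\HH$ with $\mathbb R^D$.

If every model is zero, then $f$ can be either of two opposite vectors of norm $h$. Hence $\mathcal R^*\ge h^2$. If $Z_0,\dots,Z_m$ are independent $\mathcal N(f,\lambda I_D)$ and the other models are zero, the minimax risk is $\lambda D/(m+1)\ge v/(4m)$.

For the last term, put $K=\lfloor\min\{D,L/m\}/4\rfloor$. Suppose first that $K\le1$, so that $\min\{v,\lambda L/m\}\le16\lambda$. In one coordinate, let $m$ models be $\mathcal N(0,\lambda)$, let $m$ be $\mathcal N(\sqrt\lambda,\lambda)$, and let the rest be zero, all independently. The model $Z_0$ may have either Gaussian law, with $f$ its mean, and the others carry no information about which. Le Cam's two-point bound gives $\mathcal R^*\ge c\lambda$.

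Now suppose $K\ge2$. Let $\nu$ be the law with $D$ independent coordinates, each equal to $\sqrt{\lambda K}$ with probability $1/K$ and to zero otherwise. Let $\nu_a$ be $\nu$ conditioned on coordinate $a$ being nonzero, and let $f_a$ be its mean. The covariance of $\nu_a$ is at most $\lambda I_D$, so (A2) holds for $f_a$. For $a\ne a'$,
\[
\|f_a-f_{a'}\|^2=2\lambda K(1-1/K)^2\ge\lambda K/2 .
\]
Draw $a$ uniformly, and then independently draw $Z_0\sim\nu_a$ and $Z_1,\dots,Z_L\sim\nu$. Let $\cS'$ be the set of $j\ge1$ for which coordinate $a$ of $Z_j$ is nonzero. Conditionally on $a$ and $\cS'$, the models are independent and those in $\cS'$ have law $\nu_a$. This conditional law belongs to our family whenever $|\cS'|\ge m$. Since $|\cS'|$ is binomial with mean $L/K\ge4m$, Chebyshev's inequality gives $\PP(|\cS'|<m)\le4/9$.

Given all the models, $a$ is uniform on the nonzero coordinates of $Z_0$. Their number $J$ has the law of $1+\mathrm{Bin}(D-1,1/K)$. Any guess $\hat a$ is therefore correct with probability at most $\E(1/J)\le K/D\le1/4$. Given an estimator $\hat f$, let $f_{\hat a}$ be the candidate closest to it. If $\hat a\ne a$, then $\|\hat f-f_a\|^2\ge\lambda K/8$. The worst-case risk of $\hat f$ is thus at least
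\[
\frac{\lambda K}8\,\PP(\hat a\ne a,\ |\cS'|\ge m)\ge\frac{\lambda K}{8}\Big(\frac34-\frac49\Big)\ge c\min\{v,\lambda L/m\}.
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:ld}}

Put $\alpha=m/L\le1/8$ and $s=1/\{2(1-4\alpha)\}\le1$. Define a law on $\mathbb R$ by
\[
A=2\alpha\,\mathcal N(\sqrt\rho,1)+2\alpha\,\mathcal N(-\sqrt\rho,1)+(1-4\alpha)\,\mathcal N(0,1-s).
\]
Under $P$, draw a uniform unit vector $u$ and set $f=\sqrt\rho\,u$. Given $u$, the models are independent, with $Z_0\sim\mathcal N(f,I)$. Each other model has law $A$ along $u$ and is independently standard Gaussian on $u^\perp$. The number drawn from the first component of $A$ is $\mathrm{Bin}(L,2\alpha)$. Conditioning on $u$ and the component labels, the Chernoff bound gives (i).

Let $H_i$ be the orthonormal Hermite polynomials, and let $b_i=\E_AH_i$. The law $A$ is symmetric, and it has variance one because $4\alpha\rho=1/2=(1-4\alpha)s$. Thus $b_2=0$ and $b_i=0$ for odd $i$. For even $i\ge4$, since $\rho\ge1$,
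\[
|b_i|\le\frac{4\alpha\rho^{i/2}+s^{i/2}(i-1)!!}{\sqrt{i!}}\le2\rho^{i/2-1}.
\]

Given $u$, the degree-$i$ Hermite component of the law of $Z_j$ is $b_iH_i(\ip u\cdot)$ for $j\ge1$, and it is $\rho^{i/2}H_i(\ip u\cdot)/\sqrt{i!}$ for $j=0$. Let $u'$ be an independent copy of $u$, and put $\gamma=\ip u{u'}$. The Gaussian inner product of $H_i(\ip u\cdot)$ and $H_i(\ip{u'}\cdot)$ is $\gamma^i$. By Parseval's identity,
\[
\sup_{\deg g\le\ell}\frac{(\E_Pg)^2}{\E_Qg^2}=\sum_{t\le\ell}F_t\,\E\gamma^t,\qquad\text{where}\quad
\sum_{t\ge0}F_tx^t=e^{\rho x}\Big(1+\sum_{i\ge4}b_i^2x^i\Big)^L .
\]
All $F_t$ are nonnegative. The odd moments of $\gamma$ vanish, and $\E\gamma^t\le(t-1)!!/D^{t/2}\le(\ell/D)^{t/2}$ for even $t\le\ell$. So the supremum is at most the value of the power series at $x=\sqrt{\ell/D}$. At this point $\rho x\le1/2$, and hence $\sum_{i\ge4}b_i^2x^i\le8\rho^2x^4$. This proves (ii). \qed

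\subsection{Proofs of Theorem~\ref{thm:reg} and Corollary~\ref{cor:series}}

The following aggregation bound is standard. We include a proof for completeness.

\begin{lemma}\label{lem:agg}
For fixed candidates bounded by $B$, the rule \eqref{eq:agg} satisfies
\[
\E\|\tilde f-f\|^2\le\min_g\Big\{\|g-f\|^2+\frac{\log(1/\pi(g))}{\eta n}\Big\}.
\]
\end{lemma}

\begin{proof}
Write $\ell_i(g)=(Y_i-g(X_i))^2$ and $\bar g_i=\sum_g\pi_i(g)g$. At the point $X_i$, put $w=g-\bar g_i$ and $b=-2\eta w(\bar g_i-f)$. Then $|b|\le1/2$ and $b^2\le16\eta^2B^2w^2=(\eta-2\eta^2\sigma^2)w^2$. Integrating over $\varepsilon_i$ gives
\[
\E_{\varepsilon_i}e^{-\eta\{\ell_i(g)-\ell_i(\bar g_i)\}}\le e^{b-(\eta-2\eta^2\sigma^2)w^2}\le e^{b-b^2}\le1+b .
\]
The average of $b$ under $\pi_i$ is zero. Jensen's inequality then gives
\[
\eta\,\E\ell_i(\bar g_i)\le-\E\log\sum_g\pi_i(g)e^{-\eta\ell_i(g)}.
\]
The right sides telescope over $i$, and their sum is at most $\log(1/\pi(g))+\eta\sum_i\E\ell_i(g)$ for every $g$. Subtract the noise variance from each loss, divide by $\eta n$, and use the convexity of the squared norm.
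\end{proof}

To prove Theorem~\ref{thm:reg}, let $r$ be the least index with $m_r\le|\cS|$. Then $2^r\le2L/|\cS|$ and $m_r\ge|\cS|/2$. The list with index $r'$ has at most $8\cdot2^{r'}$ members, so the unnormalized prior weights sum to at most $16$. Each member of the $r$-th list therefore has $\pi(g)\ge4^{-r}/16\ge\{|\cS|/(8L)\}^2$. Truncation to $[-B,B]$ does not increase the distance to $f$, and the lists are independent of $\mathcal D_0$. Apply Lemma~\ref{lem:agg} conditionally on the lists, and then apply \eqref{eq:main} with $m_r$. \qed

\medskip
For Corollary~\ref{cor:series}, a series fit $Z_j$ has mean $f_D$. If $u_D$ is the projection of a unit vector $u$ onto $\spn\{\phi_1,\dots,\phi_D\}$, then
\[
\var\ip{Z_j}u\le\E\{Y^2u_D(X)^2\}/n\le(B^2+\sigma^2)/n .
\]
Thus (A2) holds with $h=\|f-f_D\|$, $\lambda=(B^2+\sigma^2)/n$ and $v=D\lambda$. Apply Theorem~\ref{thm:reg} and use $\log(8L/m)\le3L/m$. \qed

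\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Allen-Zhu, Z., Liao, Z. and Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. \emph{STOC}.
\item Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing} 41.
\item Blanchard, G., Fermanian, J.-B. and Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.
\item Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
\item Chan, T.-H. H., Dinitz, M. and Gupta, A. (2006). Spanners with slack. \emph{ESA}.
\item Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. \emph{STOC}.
\item Cherapanamjeri, Y., Mohanty, S. and Yau, M. (2020). List decodable mean estimation in nearly linear time. \emph{FOCS}.
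\item Diakonikolas, I., Kane, D. M., Karmalkar, S., Liu, S. and Pittas, T. (2025). Batch list-decodable linear regression via higher moments. arXiv:2503.09802.
\item Diakonikolas, I., Kane, D. M., Kongsgaard, D., Li, J. and Tian, K. (2021). List-decodable mean estimation in nearly-PCA time. \emph{NeurIPS}.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. \emph{STOC}.
\item Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. \emph{Annals of Statistics} 51.
\item Fermanian, J.-B., Le Bars, B. and Bellet, A. (2026). Adaptive personalized federated learning via multi-task averaging of kernel mean embeddings. arXiv:2603.02233.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58.
\item Jain, A., Sen, R., Kong, W., Das, A. and Orlitsky, A. (2023). Linear regression using heterogeneous data batches. arXiv:2309.01973.
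\item Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. \emph{Annals of Statistics} 36.
\item Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\item Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Annals of Statistics} 49.
\item Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Annals of Probability} 41.
\item Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. \emph{Annals of Statistics} 15.
\item Warmuth, M. K. and Kuzmin, D. (2008). Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. \emph{Journal of Machine Learning Research} 9.
\item Ye, C., Ghanadan, R. and Ding, J. (2020). Meta clustering for collaborative learning. arXiv:2006.00082.
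\item Zhang, Y., Duchi, J. and Wainwright, M. (2015). Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. \emph{Journal of Machine Learning Research} 16.
\end{list}

\end{document}
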